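\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\eval}{eval}
\DeclareMathOperator{\cube}{cube}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{dfn}{Definition}

\title{The quantum memory cost of learning noisy phase states}
\author{Claude}
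\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much quantum memory is needed to learn a typical $n$-qubit degree-$d$ phase state from copies that suffer local depolarizing noise. Noiseless phase states can be learned with no quantum memory at all. We show that for every fixed $d\ge3$ and every sufficiently small constant noise rate, the answer is $\Theta(n^d)$ qubits, the order of the state's description length. One joint measurement on $O(n^{d-1})$ noisy copies identifies almost every phase state, which matches the noiseless sample complexity. In contrast, a learner with $cn^d$ qubits of memory, for a small constant $c>0$, needs $2^{\Omega(n)}$ copies even to distinguish the state from the maximally mixed state. This holds for adaptive learners that have unlimited classical memory and keep their quantum memory coherent throughout. The main tool is a fourth-moment bound for up to $\Omega(n^{d-1})$ copies of a random phase state. It also shows that, without noise, any measurement on $o(n^{d-1})$ copies yields only $o(n)$ bits per copy, so Bell sampling has no analogue beyond degree two.
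\end{abstract}

\section{Introduction}

A learner that receives copies of an unknown quantum state one after another must decide what to keep. Measurement outcomes are cheap to store and coherent qubits are not, yet the number of qubits carried from one copy to the next can change the sample complexity exponentially~\cite{CCHL}. In this work we study this resource for the degree-$d$ \emph{phase states}
\[
\ket{\psi_f}=2^{-n/2}\sum_{x\in\FF_2^n}(-1)^{f(x)}\ket{x},
\]
where $f$ is a polynomial of degree at most $d$ over $\FF_2$. This class contains graph states, hypergraph states and, up to Hadamard gates, the outputs of a standard family of $\mathsf{IQP}$ circuits.

Arunachalam, Bravyi, Dutt and Yoder~\cite{ABDY} showed that quantum memory matters little for learning these states. Single-qubit measurements on $O(n^d)$ copies suffice, and the best joint measurement needs $\Theta(n^{d-1})$ copies. They also considered local depolarizing noise, under which the learner receives
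\[
\sigma_f=\calD^{\otimes n}(\ket{\psi_f}\bra{\psi_f}),\qquad \calD(\rho)=(1-\eps)\rho+\eps\Tr(\rho)\,\id/2 .
\]
Here they proved an exponential lower bound in the worst case, using two phase states that are locally equivalent to GHZ states. They gave a positive result for quadratic polynomials whose graph has small degree.

Both of these results concern very special polynomials. This leaves the following question: \emph{can a typical phase state still be learned under local noise, and if so, how much quantum memory does it take?} For $d\ge3$ we find that weak noise changes the sample complexity by at most a constant factor, while it raises the memory requirement from zero to $\Theta(n^d)$ qubits.

\subsection{Summary of contributions and applications}

Throughout, $d\ge3$ is fixed and $n$ is large. A learner with $Q$ qubits of memory may apply any operation to its memory and the current copy, but may pass only $Q$ qubits on to the next round. Its classical memory and running time are unlimited. Table~\ref{tab:results} places our two main theorems next to the bounds of~\cite{ABDY}.

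\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Noise & Polynomial $f$ & Quantum memory & Sample complexity & Reference\\ \hline
none & worst case & $0$ & $O(n^d)$ & \cite{ABDY}\\ \hline
none & worst case & unlimited & $\Theta(n^{d-1})$ & \cite{ABDY}\\ \hline
local & worst case & unlimited & $2^{\Omega(n)}$ & \cite{ABDY}\\ \hline
local & random & $Q\ge Cn^d$ & $\Theta(n^{d-1})$ & Theorem~\ref{thm:upper}\\ \hline
local & random & $Q\le cn^d$ & $2^{\Omega(n)}$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\caption{Learning phase states of degree $d\ge3$ at a constant noise rate $\eps>0$. The fourth row assumes $\eps\le\eps_0(d)$. The last row holds for every $\eps$, with $c=c(d,\eps)$.}
\label{tab:results}
\end{table}

Thus the strategy of storing every copy and measuring once is optimal in memory up to a constant factor, even when compared with learners that use subexponentially many copies. The lower bound depends polynomially on the noise rate. For example, a rate $\eps=n^{-o(1)}$ already forces $n^{d-o(1)}$ qubits on any learner that uses polynomially many copies.

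\paragraph{Quantum memory hierarchies.}
Chen, Cotler, Huang and Li~\cite{CCHL} proved exponential lower bounds for learners with fewer than $n$ qubits of memory. Arunachalam and Schatzki~\cite{AS} treated purity testing and stabilizer states in the same range, and~\cite{Hier} gives a hierarchy for the width needed to estimate certain fixed-order invariants of a pure state. Another line of work separates measurements on $k$ copies from measurements on more copies~\cite{CCHL2,YLD,NTGK}; there the quantum memory is erased after every batch. Raz's quadratic memory bound for parity learning~\cite{Raz} was recently extended to quantum memory~\cite{Parity}. Its samples are classical, so it must charge for classical memory too. Our result gives, for every $d\ge3$, an efficiently preparable family of states with a threshold at $\Theta(n^d)$ qubits of persistent memory, when classical memory is free.

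\paragraph{Learning in the presence of noise.}
Cotler, Gong and Kannan~\cite{CGK} showed that local noise destroys several known advantages of joint measurements. Li, Ye and Deng~\cite{LYD} constructed shallow circuits for which a constant-copy advantage survives noise, with a memory lower bound that is linear in the number of data qubits. For phase states, the noise is what creates the exponential advantage.

\paragraph{Bell sampling in higher degree.}
For $d=2$, Bell sampling extracts about $n$ bits from two copies~\cite{Mon}, and adaptive single-copy measurements also reach the optimal sample complexity~\cite{BEGMS}. It is noted in~\cite{ABDY} that Bell sampling does not obviously extend to $d\ge3$. Corollary~\ref{cor:locking} shows that no measurement on $o(n^{d-1})$ noiseless copies extracts $\Omega(n)$ bits per copy. The closest prior result is due to Alrabiah, Arunachalam, Grewal and Wright~\cite{AAGW}, who showed that phase states form approximate designs of order $\Omega(n^{\lfloor (d-1)/2\rfloor})$ with additive error. We need a multiplicative bound, and we need it up to order $n^{d-1}$.

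\subsection{Proof sketch}

\paragraph{Upper bound.}
We apply a pretty good measurement that identifies $f$ together with all the Pauli errors. Its error is governed by the number of phase states $\ket{\psi_g}$ that have a large projection on the span of the states $P\ket{\psi_f}$, where $P$ is a Pauli operator of low weight. Such a projection could be spread thinly over many $P$. We rule this out using the Gowers $U^{d+1}$ norm: $\ket{\psi_g}$ must have a polynomially related overlap with a single $P\ket{\psi_f}$. The weight distribution of Reed--Muller codes then bounds the number of such $g$, as in the noiseless analysis of~\cite{ABDY}.

\paragraph{Lower bound.}
Let $\tau=\id/2^n$. Bit flips wash out the matrix entries of the state between nearby strings, and phase flips damp the entries between distant strings. A noisy copy is therefore close to $\tau+H_f$, where every entry of $H_f$ is exponentially damped. Damping alone proves nothing, since the trace norm of $H_f$ need not be small. However, we show that every \emph{fixed measurement} sees only $2^{-\Omega(nm)}$ of $H_f^{\otimes m}$ on average, for all $m$ up to some $k=\Theta(n^{d-1})$. We then expand $(\tau+H_f)^{\otimes T}$ and stop each term at its $k$-th factor $H_f$. We pay $4^Q$ for the memory once, at that moment, and the gain $2^{-\Omega(nk)}$ covers this cost.

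Splitting a noisy operator by weight is a familiar step~\cite{BMS}. So are expansions in the number of participating copies~\cite{CGHQ}, and the payment of $2^{O(Q)}$ for a $Q$-qubit register~\cite{DFSS}.

\paragraph{The fourth moment.}
The claim about measurements reduces to bounding $\EE_f|\langle v|\psi_f^{\otimes m}\rangle|^4$ for every vector $v$. This is a sum over quadruples of $m\times n$ binary matrices that no degree-$d$ polynomial tells apart. At a small cost we fix the first $\delta n$ columns, which we call the seeds. The remaining columns must then form a parallelogram $U,U+\Delta,U+\Gamma,U+\Delta+\Gamma$ that satisfies a bilinear equation. We split the rows of $\Delta$ into those lying in one small subspace, which can be enumerated, and a well-spread remainder. For typical seeds, the bilinear equation nearly determines $\Gamma$ on the remainder.

\subsection{Open questions}

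\emph{Constants.} The noise rate $\eps_0(d)$ in our upper bound is small, and the constants $c$ and $C$ in Table~\ref{tab:results} are far apart. Is there a sharp memory threshold, and does its constant stay positive as $\eps\to0$?

\emph{Running time.} Our measurement is not computationally efficient. Can typical noisy phase states be learned in polynomial time?

\emph{Other noise.} Does the memory lower bound hold for erasures, where the learner knows which qubits were affected?

\paragraph{Organization.} Section~\ref{sec:prelim} defines the model. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} derives the lower bound from the fourth-moment bound, which is proved in Section~\ref{sec:moment}. Section~\ref{sec:app} collects consequences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Logarithms are base $2$, and implicit constants depend only on $d$ unless stated otherwise. A constant term in $f$ is a global phase, so we let $\calP$ be the set of polynomials $f:\FF_2^n\to\FF_2$ of degree at most $d$ with $f(0)=0$. Expectations over $f$ are uniform on $\calP$. For a string $w$, let $\eval_e(w)$ be the vector of values at $w$ of all multilinear monomials of degree at most $e$, including the constant monomial. The \emph{corank} of a list of vectors is its length minus the dimension of its span.

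Ignoring phases, we identify the Pauli operator $P=Z^bX^a$ with $(a,b)\in\FF_2^{2n}$. Its weight $|P|$ is the number of qubits on which it acts nontrivially. Norms $\|\cdot\|_p$ of vectors use the counting measure, and those of operators are Schatten norms.

\subsection{Measurements and memory}
A measurement $\calM$ is a channel with classical output. If its POVM elements are $M_z$, then $\|\calM(A)\|_1=\sum_z|\Tr(M_zA)|$. This quantity can only increase when $\calM$ is refined into rank-one elements $\mu_z\ket{v_z}\bra{v_z}$, where the $v_z$ are unit vectors and $\sum_z\mu_z$ equals the dimension. Channels do not increase the trace norm of Hermitian operators.

\begin{dfn}
A \emph{$(T,Q)$-learner} holds a $Q$-qubit register and a classical record. In each of $T$ rounds it receives one copy of the unknown state. It applies to the copy and the register an arbitrary quantum instrument, which may depend on the record. The instrument returns a new $Q$-qubit register and an outcome, which is appended to the record. We write $\calA$ for the resulting channel from the $T$ copies to the final record.
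\end{dfn}

\subsection{Useful lemmas}
We use standard facts about the Reed--Muller code $\mathrm{RM}(s,e)$ of polynomials of degree at most $e$ in $s$ variables~\cite{MS}. Its minimum distance is $2^{s-e}$, and its dual is $\mathrm{RM}(s,s-e-1)$. In particular, the dual of $\mathrm{RM}(n,d)$ has no nonzero word of weight at most four, which gives the following.

\begin{fact}\label{fact:four}
$\EE_f(-1)^{f(x_1)+f(x_2)+f(x_3)+f(x_4)}$ equals $1$ if the four points can be split into two equal pairs, and equals $0$ otherwise.
\end{fact}

\begin{lemma}[\cite{KS,BHL}]\label{lem:rank}
If $Z\subseteq\FF_2^s$ has at least $2^\ell$ elements, where $\ell$ is an integer, then the vectors $\eval_e(w)$ with $w\in Z$ span a space of dimension at least $\sum_{i\le e}\binom{\ell}{i}$.
\end{lemma}

The next lemma is the first level of the weight distribution bound of Abbe, Shpilka and Wigderson, which is also used in~\cite{ABDY}.

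\begin{lemma}[\cite{ASW}]\label{lem:bias}
For $0<\eta<1/2$, the number of polynomials $h:\FF_2^n\to\FF_2$ of degree at most $d$ with $|\EE_x(-1)^{h(x)}|\ge\eta$ is at most $(1/\eta)^{O(n^{d-1})}$.
\end{lemma}

Finally, let $\Omega=\FF_2^{d+1}$ and $r=2^{d+1}$. A \emph{random cube} is a uniformly random affine map $\omega\mapsto x_\omega$ from $\Omega$ to $\FF_2^n$. A polynomial of degree at most $d$ sums to zero on every cube. Monotonicity of the Gowers norms~\cite[Section~11.1]{TV} therefore gives the following.

\begin{fact}\label{fact:gowers}
For $\phi:\FF_2^n\to\mathbb{R}$ and $g\in\calP$, we have $|\EE_x\,\phi(x)(-1)^{g(x)}|^{r}\le\EE\prod_{\omega\in\Omega}\phi(x_\omega)$, where $(x_\omega)$ is a random cube.
\end{fact}

\section{Learning noisy phase states using entangled measurements}\label{sec:upper}

In this section we show that almost all phase states remain learnable under weak noise.

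\begin{theorem}\label{thm:upper}
For every $d\ge3$ there are constants $\eps_0,C>0$ such that the following holds for large $n$ and $0<\eps\le\eps_0$. There is a measurement on $M=Cn^{d-1}$ copies that, for all but a $2^{-\Omega(n)}$ fraction of $f\in\calP$, outputs $f$ with probability $1-2^{-\Omega(n)}$ on input $\sigma_f^{\otimes M}$. In particular, $Cn^d$ qubits of memory suffice.
\end{theorem}

The number of copies is optimal up to a constant by Holevo's bound, since $\log|\calP|=\Theta(n^d)$.

\begin{proof}
We have $\sigma_f^{\otimes M}=\sum_Ep_E\ket{\chi_{f,E}}\bra{\chi_{f,E}}$ with $\ket{\chi_{f,E}}=E\ket{\psi_f}^{\otimes M}$. Here $E$ ranges over Pauli operators on $nM$ qubits, and $p_E$ is the product distribution that gives probability $\eps/4$ to each of $X,Y,Z$. Let
\[
S=\sum_{g\in\calP}\sum_E\sqrt{p_E}\,\ket{\chi_{g,E}}\bra{\chi_{g,E}} .
\]
We use the pretty good measurement with elements $\sqrt{p_E}\,S^{-1/2}\ket{\chi_{g,E}}\bra{\chi_{g,E}}S^{-1/2}$ and output the label $g$. By Jensen's inequality, the state $\chi=\chi_{f,E}$ receives its own label with probability
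\[
\sqrt{p_E}\,\bra{\chi}S^{-1/2}\ket{\chi}^2\ \ge\ \frac{\sqrt{p_E}}{\bra\chi S\ket\chi}\ \ge\ 2-\frac{\bra\chi S\ket\chi}{\sqrt{p_E}} .
\]
A single-qubit calculation gives $\sum_E\sqrt{p_Ep_{EP}}=\theta^{|P|}$, where $\theta=\sqrt{\eps(1-3\eps/4)}+\eps/2\le2\sqrt\eps$. Averaging over $E$ with weights $p_E$, we get
\begin{equation}\label{eq:error}
\Pr[\text{error}\mid f]\le\sum_{g\in\calP}K(f,g)^M-1,\qquad K(f,g)=\sum_P\theta^{|P|}\,|\bra{\psi_g}P\ket{\psi_f}|^2,
\end{equation}
where $P$ now ranges over $n$-qubit Pauli operators. The following lemma is proved below.

\begin{lemma}\label{lem:K}
There are constants $\theta_0,\eta>0$ such that, for $\theta\le\theta_0$, all but a $2^{-\Omega(n)}$ fraction of $f\in\calP$ satisfy:
\begin{enumerate}
\item[(i)] $K(f,f)\le1+2^{-n/3}$;
\item[(ii)] $K(f,g)\le1-2^{-d}$ for all $g\ne f$;
\item[(iii)] $K(f,g)\le\big(2\max_P|\bra{\psi_g}P\ket{\psi_f}|^2\big)^{1/4}+2^{-\eta n}$ for all $g$.
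\end{enumerate}
\end{lemma}

Take $\eps_0=\theta_0^2/4$, fix such an $f$, and put $j_0=\lfloor\eta n\rfloor-1$. Suppose that $K(f,g)>2^{-j}$ with $1\le j\le j_0$. By (iii), there is a pair $(a,b)$ with
\[
\big|\EE_x(-1)^{g(x)+f(x+a)+b\cdot x}\big|\ge2^{-2j-3}.
\]
There are $4^n$ pairs, so by Lemma~\ref{lem:bias} the number of such $g$ is at most $2^{C'jn^{d-1}}$ for a constant $C'$. Using (ii) for those $g$ with $K(f,g)>1/4$, we obtain
\[
\sum_{g\ne f}K(f,g)^M\le2^{2C'n^{d-1}}(1-2^{-d})^M+\sum_{j=3}^{j_0}2^{C'jn^{d-1}-(j-1)M}+|\calP|\,2^{-j_0M}.
\]
This is $2^{-\Omega(n^{d-1})}$ when $C$ is large enough. By (i) we have $K(f,f)^M-1=2^{-\Omega(n)}$, and Eq.~\eqref{eq:error} gives the theorem.
\end{proof}

We need two claims for the proof of Lemma~\ref{lem:K}. For $P=(a,b)$, let $\phi_P(x)=(-1)^{f(x+a)+b\cdot x}$. For a tuple $\mathbf P=(P_\omega)_{\omega\in\Omega}$ with $P_\omega=(a_\omega,b_\omega)$, define
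\[
\cube_f(\mathbf P)=\EE\prod_{\omega\in\Omega}\phi_{P_\omega}(x_\omega),
\]
where the expectation is over a random cube. Let $\calC=\mathrm{RM}(d+1,d-1)\subseteq\FF_2^\Omega$. This code has minimum distance $4$. Its dual is the space of affine functions on $\Omega$, which it contains.

\begin{claim}\label{cl:cube}
There is a constant $\nu\in(0,1)$ with the following property. If $|P_\omega|\le n/(2r)$ for all $\omega$ and the map $\omega\mapsto a_\omega$ is not affine, then $\EE_f\cube_f(\mathbf P)^2\le2^{-4\nu n}$.
\end{claim}

\begin{proof}
The expectation is at most the probability that two independent cubes give the same value of $\sum_\omega p(x_\omega+a_\omega)$ for every $p\in\calP$. Choose a coordinate $j$ such that $\omega\mapsto a_{\omega,j}$ is not affine. On at least $n/2$ coordinates all the $a_\omega$ vanish. From these coordinates, form $\lfloor n/(2d-2)\rfloor$ disjoint sets of size $d-1$. For such a set $A$, the monomial $p=x_j\prod_{l\in A}x_l$ gives
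\[
\sum_\omega p(x_\omega+a_\omega)=\sum_\omega a_{\omega,j}\prod_{l\in A}x_{\omega,l}.
\]
This is a multilinear form in $d-1$ independent uniformly random affine functions. It is nonzero, because products of $d-1$ affine functions span $\calC$ and $(a_{\omega,j})_\omega\notin\calC^\perp$. Hence it equals $1$ with probability between $2^{1-d}$ and $1/2$, and the two cubes agree on it with probability at most $1-2^{1-d}$. Different sets $A$ give independent events, which proves the claim.
\end{proof}

The second claim is a tensorization inequality of the kind used in proofs of hypercontractivity.

\begin{claim}\label{cl:tensor}
Suppose $\theta^2\le2^{-r-2}$, and let $z_\omega:\FF_2^N\to\mathbb R_{\ge0}$ for $\omega\in\Omega$. Then
\[
\sum_{(y_\omega)}\ \prod_{\omega}\theta^{|y_\omega|/2}z_\omega(y_\omega)\le\prod_\omega\|z_\omega\|_4 ,
\]
where $|y_\omega|$ is the Hamming weight and the sum is over tuples with $(y_{\omega,j})_\omega\in\calC$ for every $j\in[N]$.
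\end{claim}

\begin{proof}
First let $N=1$. Normalize so that $\|z_\omega\|_4=1$, and let $u=\max_\omega z_\omega(1)$. The zero codeword contributes at most $(1-u^4)^{1/4}\le1-u^4/4$. Every other codeword has at least four ones, so together they contribute at most $2^r\theta^2u^4\le u^4/4$. For general $N$, apply this case to the last coordinate with the others fixed. This replaces $z_\omega$ by the function $y\mapsto(z_\omega(y,0)^4+z_\omega(y,1)^4)^{1/4}$, which has the same $4$-norm, and induction finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
Choose a constant $0<\alpha\le1/(2r)$ so small that $\calB=\{P:|P|\le\alpha n\}$ has size at most $2^{\nu n/(2r)}\le2^{n/32}$. Let $\theta_0=4^{-1/\alpha}\le2^{-4r}$. Fact~\ref{fact:four} gives $\EE_f|\bra{\psi_f}P\ket{\psi_f}|^2\le2^{1-n}$ for $P\ne\id$. By this bound, Claim~\ref{cl:cube}, Markov's inequality and a union bound, all but a $2^{-\Omega(n)}$ fraction of $f$ satisfy
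\begin{align}
|\bra{\psi_f}PP'\ket{\psi_f}|&\le2^{-n/4}&&\text{for all distinct }P,P'\in\calB,\label{eq:typ1}\\
|\cube_f(\mathbf P)|&\le2^{-\nu n}&&\text{for all }\mathbf P\in\calB^\Omega\text{ with }\omega\mapsto a_\omega\text{ not affine}.\label{eq:typ2}
\end{align}
Fix such an $f$ and any $g\in\calP$. Put $m_P=\EE_x\,\phi_P(x)(-1)^{g(x)}$, so that $m_P^2=|\bra{\psi_g}P\ket{\psi_f}|^2$. Since $\sum_Pm_P^2=2^n$, the operators outside $\calB$ contribute at most $\theta^{\alpha n}2^n\le2^{-n}$ to $K(f,g)$. Together with Eq.~\eqref{eq:typ1}, this proves (i).

By Eq.~\eqref{eq:typ1}, the Gram matrix of the states $P\ket{\psi_f}$ with $P\in\calB$ has norm at most $2$. Hence $\sum_{P\in\calB}m_P^2\le2$. If $g\neq f$ then $f+g$ is not constant, so $|m_\id|\le1-2^{1-d}$. Thus $K(f,g)\le1-2^{1-d}+2\theta+2^{-n}$, which proves (ii).

For (iii), let $K_0=\sum_{P\in\calB}\theta^{|P|}m_P^2$. Applying Fact~\ref{fact:gowers} to $\phi=\sum_{P\in\calB}\theta^{|P|}m_P\phi_P$ gives
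\[
K_0^{\,r}\le\sum_{\mathbf P\in\calB^\Omega}|\cube_f(\mathbf P)|\prod_\omega\theta^{|P_\omega|}|m_{P_\omega}| .
\]
By Eq.~\eqref{eq:typ2}, the tuples for which $\omega\mapsto a_\omega$ is not affine contribute at most $|\calB|^r2^{-\nu n}\le2^{-\nu n/2}$. For the other tuples, $(x_\omega+a_\omega)$ is again a cube, so $f$ sums to zero on it and $\cube_f(\mathbf P)=\EE(-1)^{\sum_\omega b_\omega\cdot x_\omega}$. This vanishes unless $(b_{\omega,j})_\omega\in\calC$ for every $j$. So each of the $2n$ coordinates of a contributing tuple forms a word of $\calC$. Since $\theta^{|P|}\le\theta^{(|a|+|b|)/2}$, Claim~\ref{cl:tensor} bounds their total contribution by $(\sum_{P\in\calB}m_P^4)^{r/4}\le(2\max_Pm_P^2)^{r/4}$. Taking $r$-th roots proves (iii) with $\eta=\nu/(3r)$.
\end{proof}

\section{Lower bound for learners with bounded quantum memory}\label{sec:lower}

We now show that the memory used in Theorem~\ref{thm:upper} cannot be reduced by more than a constant factor. Recall that $\tau=\id/2^n$.

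\begin{theorem}\label{thm:lower}
For every $d\ge3$ there is a constant $c>0$ such that the following holds for large $n$ and $n^{-1/10}\le\eps<1$. If $\calA$ is a $(T,Q)$-learner with
\[
Q\le c\,\eps^{3d+6}\,n^d\qquad\text{and}\qquad T\le2^{c\eps^6n},
\]
then
\[
\EE_f\big\|\calA(\sigma_f^{\otimes T})-\calA(\tau^{\otimes T})\big\|_1\le2^{-c\eps^6n}.
\]
In particular, the learner outputs a uniformly random $f$ with probability at most $2^{-c\eps^6n}+1/|\calP|$.
\end{theorem}

The average is outside the norm. So the record cannot be used to distinguish $\sigma_f$ from $\tau$ even if $f$ is revealed after the last round.

The proof rests on the following theorem, which involves no noise. Given $\delta$, let $s=\lfloor\delta n\rfloor$ and write $x=(w,u)\in\FF_2^s\times\FF_2^{n-s}$. We call $w$ the \emph{seed} of $x$. For $X=(x_1,\dots,x_m)$, write $f(X)=\sum_if(x_i)$.

\begin{theorem}\label{thm:moment}
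For every $d\ge3$ there is a constant $\kappa>0$ such that the following holds for large $n$. Let $n^{-0.31}\le\delta\le1/10$ and $1\le m\le\kappa\delta^dn^{d-1}$. There is a set $G\subseteq(\FF_2^s)^m$ of density at least $1-2^{-\delta^2nm/5}$ such that
\[
\EE_f\Big|\sum_Xv(X)(-1)^{f(X)}\Big|^4\le2^{11\delta nm}\,\|v\|_2^4
\]
for every $v:(\FF_2^n)^m\to\mathbb C$ supported on tuples whose list of seeds lies in $G$.
\end{theorem}

We write $\Pi$ for the projector onto the basis states whose list of seeds lies in $G$. For the rest of this section, set
\[
\gamma=(\eps/40)^2,\qquad\delta=\eps\gamma/22,\qquad\beta=\delta^2/20,\qquad k=\lfloor\kappa\delta^dn^{d-1}\rfloor .
\]
For large $n$, this $\delta$ lies in the range of Theorem~\ref{thm:moment}, and $k\ge1$.

\subsection{Decomposing a noisy copy}

Let $\lambda=\sqrt{1-\eps}$. The channel $\calD$ is the composition of three commuting channels, which apply $X$, $Y$ and $Z$ respectively with probability $(1-\lambda)/2$. Let $\calX$ and $\calZ$ apply the first and the third of these to each of the last $n-s$ qubits, and let
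\[
\rho_f=\calX\calZ(\ket{\psi_f}\bra{\psi_f}).
\]
A fixed channel maps $\rho_f$ to $\sigma_f$ and $\tau$ to $\tau$, and the learner can apply it to each copy. It therefore suffices to prove Theorem~\ref{thm:lower} with $\rho_f$ in place of $\sigma_f$.

Write $\ket{\psi_f}\bra{\psi_f}=\sum_aA_a$, where
\[
A_a=2^{-n}\sum_x(-1)^{f(x)+f(x+a)}\ket{x+a}\bra x .
\]
These operators are Hermitian, and $A_0=\tau$. If $|a|_*$ is the Hamming weight of the last $n-s$ bits of $a$, then $\calZ(A_a)=\lambda^{|a|_*}A_a$. Hence $\rho_f=\tau+L_f+H_f$, where
\[
L_f=\sum_{a\ne0,\ |a|_*\le\gamma n}\lambda^{|a|_*}\calX(A_a),\qquad H_f=\calX(B_f),\qquad B_f=\sum_{|a|_*>\gamma n}\lambda^{|a|_*}A_a .
\]
Call $f$ \emph{regular} if $\|L_f\|_1\le2^{-\eps n/10}$. We write $\EE_f^{\rm reg}[\,\cdot\,]$ for $\EE_f[\mathbf 1_{f\text{ regular}}\,\cdot\,]$.

\begin{lemma}\label{lem:low}
A random $f$ is regular except with probability at most $2^{1-0.3\eps n}$.
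\end{lemma}

\begin{proof}
Let $e,e'$ be independent samples of the flip pattern of $\calX$. Different values of $a$ occupy different matrix entries, so
\[
\|L_f\|_1^2\le2^n\|L_f\|_2^2\le\sum_{a\ne0,\ |a|_*\le\gamma n}\EE_x\Big(\EE_e(-1)^{f(x+e)+f(x+e+a)}\Big)^2 .
\]
By Fact~\ref{fact:four}, the average of a summand over $f$ is $\Pr[e+e'\in\{0,a\}]$. The last $n-s$ bits of $e+e'$ are independent, and each equals $1$ with probability $\eps/2$. So this probability is at most $2(1-\eps/2)^{n-s}\le2^{1-0.6\eps n}$. The binary entropy of $\gamma$ is at most $2\sqrt\gamma=\eps/20$, so there are at most $2^{s+\eps n/20}\le2^{\eps n/10}$ summands. Thus $\EE_f\|L_f\|_1^2\le2^{1-\eps n/2}$, and Markov's inequality gives the lemma.
\end{proof}

\begin{lemma}\label{lem:high}
Let $1\le m\le k$, and let $\calM$ be a measurement on $m$ copies that does not depend on $f$. Then
\[
\EE_f^{\rm reg}\big\|\calM(H_f^{\otimes m})\big\|_1\le2^{-\beta nm}.
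\]
\end{lemma}

\begin{proof}
We first bound the effect of projecting with $\Pi$. Let $f$ be regular. Expand $H_f^{\otimes m}=(\rho_f-\tau-L_f)^{\otimes m}$ into $3^m$ signed products $O=O_1\otimes\dots\otimes O_m$. Every factor satisfies $\Tr[(\ket w\bra w\otimes\id)|O_i|]\le2^{-s}$ for each seed $w$. For $\rho_f$ and $\tau$ this holds because their diagonals are uniform. For $L_f$ it holds because $\|L_f\|_1\le2^{-s}$. By Cauchy--Schwarz,
\[
\|(\id-\Pi)O\|_1\le\big(\Tr[(\id-\Pi)|O|]\cdot\Tr|O|\big)^{1/2}\le2^{-\delta^2nm/10}.
\]
Since $H_f$ is Hermitian, it follows that
\begin{equation}\label{eq:trunc}
\|H_f^{\otimes m}-\Pi H_f^{\otimes m}\Pi\|_1\le2\cdot3^m\,2^{-\delta^2nm/10}.
\end{equation}

The channel $\calX$ does not touch the seeds, so $\Pi H_f^{\otimes m}\Pi=\calX^{\otimes m}(\Pi B_f^{\otimes m}\Pi)$. Refine the measurement $\calM\circ\calX^{\otimes m}$ into elements $\mu_z\ket{v_z}\bra{v_z}$, and consider $v=\Pi v_z$. The $(X,Y)$ entry of $B_f^{\otimes m}$ is $(-1)^{f(X)+f(Y)}$ times a coefficient that is independent of $f$ and has modulus at most $2^{-nm}\lambda^{\gamma nm}$. The average over $f$ of any product of the signs is $0$ or $1$. We may therefore expand the square and take absolute values term by term, which gives
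\[
\EE_f\big|\bra vB_f^{\otimes m}\ket v\big|^2\le4^{-nm}\lambda^{2\gamma nm}\ \EE_f\Big(\sum_X|v(X)|(-1)^{f(X)}\Big)^4\le4^{-nm}\,2^{-11\delta nm}.
\]
The last step uses Theorem~\ref{thm:moment} and $\lambda^{2\gamma}\le2^{-\eps\gamma}=2^{-22\delta}$. Since $\sum_z\mu_z=2^{nm}$, we get $\EE_f\|\calM(\Pi H_f^{\otimes m}\Pi)\|_1\le2^{-5\delta nm}$. Adding Eq.~\eqref{eq:trunc} proves the lemma, because $\delta^2n\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Assume that $T\le2^{\beta n/2}$ and $Q\le\beta nk/8$. Let $f$ be regular, and put $\tilde\rho_f=\tau+H_f=\rho_f-L_f$. Since $T2^{-\eps n/10}\le2^{-\eps n/20}$, we have
\begin{equation}\label{eq:replace}
\|\tilde\rho_f^{\otimes j}\|_1\le2\quad\text{for all }j\le T,\qquad\|\rho_f^{\otimes T}-\tilde\rho_f^{\otimes T}\|_1\le2^{1-\eps n/20}.
\end{equation}

For $I\subseteq[j]$, let $H_{I,j}$ be the $j$-fold tensor product with $H_f$ in the positions of $I$ and $\tau$ elsewhere. Then $\tilde\rho_f^{\otimes T}=\sum_{I\subseteq[T]}H_{I,T}$. Grouping the sets of size at least $k$ by their $k$ smallest elements gives the exact identity
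\begin{equation}\label{eq:stop}
\tilde\rho_f^{\otimes T}-\tau^{\otimes T}=\sum_{1\le|I|<k}H_{I,T}+\sum_{|I|=k}H_{I,\max I}\otimes\tilde\rho_f^{\otimes(T-\max I)}.
\end{equation}

Consider a set $I$ in the first sum. Inserting copies of $\tau$ outside $I$ and running $\calA$ is a measurement on $|I|$ copies that does not depend on $f$. By Lemma~\ref{lem:high}, $\EE_f^{\rm reg}\|\calA(H_{I,T})\|_1\le2^{-\beta n|I|}$.

Now consider a set $I$ in the second sum, and let $j=\max I$. The first $j$ rounds map $H_{I,j}$ to a Hermitian operator $\sum_z\ket z\bra z\otimes C_z$, where $z$ is the record and $C_z$ acts on the $Q$ memory qubits. The remaining rounds form a channel on this operator and the remaining copies. By Eq.~\eqref{eq:replace},
\[
\big\|\calA\big(H_{I,j}\otimes\tilde\rho_f^{\otimes(T-j)}\big)\big\|_1\le2\sum_z\|C_z\|_1\le2\sum_P\sum_z|\Tr(PC_z)|.
\]
Here $P$ ranges over the $4^Q$ Hermitian Pauli operators on the memory, and we used $C_z=2^{-Q}\sum_P\Tr(PC_z)P$. For a fixed $P$, let $\calM_P$ be the measurement on $k$ copies that inserts the copies of $\tau$, runs $j$ rounds, and measures $P$ on the memory. It reports both the record and the result of this last measurement. Then $\sum_z|\Tr(PC_z)|\le\|\calM_P(H_f^{\otimes k})\|_1$. By Lemma~\ref{lem:high}, the term indexed by $I$ contributes at most $2\cdot4^Q2^{-\beta nk}$ to $\EE_f^{\rm reg}$.

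There are at most $T^m$ sets of size $m$. Combining Eqs.~\eqref{eq:replace} and~\eqref{eq:stop}, and using Lemma~\ref{lem:low} for irregular $f$, we get
\[
\EE_f\big\|\calA(\rho_f^{\otimes T})-\calA(\tau^{\otimes T})\big\|_1\le2^{2-0.3\eps n}+2^{1-\eps n/20}+\sum_{m\ge1}2^{-\beta nm/2}+2\cdot4^Q2^{-\beta nk/2}=O(2^{-\beta n/4}).
\]
Finally, $\beta=\Theta(\eps^6)$ and $\beta nk=\Theta(\eps^{3d+6}n^d)$, so the theorem holds for a small enough $c$. \qed

\section{The fourth moment of many copies}\label{sec:moment}

In this section we prove Theorem~\ref{thm:moment}. Set
\[
\ell=\lfloor s/2\rfloor,\qquad R=\binom{\ell}{d-2},\qquad t=\lfloor\delta s/4\rfloor,\qquad\Lambda=\delta R/2 .
\]
Then $R=\Theta((\delta n)^{d-2})$ and $t=\Theta(\delta^2n)$. For small enough $\kappa$ and large $n$, we have
\begin{equation}\label{eq:params}
m\le\binom{\ell}{d-1},\qquad\frac mR\le\frac t4,\qquad\frac m\Lambda\le\delta n,\qquad\Lambda\ge\frac1\delta .
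\end{equation}
The last inequality holds because $\delta\Lambda=\Theta(\delta^dn^{d-2})=\Omega(\delta^3n)$ tends to infinity. This is where $d\ge3$ is used.

\subsection{Good seeds}

\begin{dfn}
Let $F\subseteq[m]$. A list $(y_i)_{i\in F}$ of vectors in $\FF_2^t$ is \emph{spread} if every subspace of dimension $j\le t/4$ contains $y_i$ for at most $2\Lambda j$ indices $i$. Let $G$ be the set of $(w_1,\dots,w_m)\in(\FF_2^s)^m$ such that
\begin{enumerate}
\item[(a)] the list $(\eval_{d-1}(w_i))_{i\in[m]}$ has corank at most $\delta m$;
\item[(b)] for every $F$ and every spread list $(y_i)_{i\in F}$, the list $(y_i\otimes\eval_{d-2}(w_i))_{i\in F}$ has corank at most $2\delta m$.
\end{enumerate}
\end{dfn}

The case $j=0$ says that a spread list contains no zero vector.

\begin{lemma}\label{lem:good}
The set $G$ has density at least $1-2^{-\delta^2nm/5}$.
\end{lemma}

\begin{proof}
Reveal uniformly random seeds in order. The corank of a list is the number of its vectors that lie in the span of their predecessors. Suppose each of at most $m$ successive events has conditional probability at most $2^{-s/2}$. By a union bound over sets of events, more than $\delta m$ of them occur with probability at most $p_0=2^{m-\delta ms/2}$.

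For (a), the span of the earlier vectors has dimension less than $m\le\binom\ell{d-1}$. By Lemma~\ref{lem:rank}, it contains $\eval_{d-1}(w)$ for fewer than $2^\ell\le2^{s/2}$ seeds $w$. So (a) fails with probability at most $p_0$.

For (b), fix $F$ and a spread list. Let $S_i$ be the span of the vectors $y_{i'}\otimes\eval_{d-2}(w_{i'})$ with $i'\in F$ and $i'<i$, and let $Z_i=\{z:y_i\otimes z\in S_i\}$. The subspace $Z_i$ depends only on earlier seeds. Call $i$ \emph{saturated} if $\dim Z_i\ge R$.

Suppose the vectors $y_i$ with $i$ saturated span a space of dimension $j$, and choose $j$ of them that are linearly independent. The corresponding subspaces $y_i\otimes Z_i$ form a direct sum inside a space of dimension at most $m$. Hence $j\le m/R\le t/4$. Since the list is spread, at most $2\Lambda m/R=\delta m$ indices are saturated.

If $i$ is not saturated, Lemma~\ref{lem:rank} shows that $\eval_{d-2}(w_i)\in Z_i$ with conditional probability at most $2^{-s/2}$. So the corank exceeds $2\delta m$ with probability at most $p_0$.

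Encoding $i\notin F$ by $y_i=0$ shows that there are at most $2^{tm}\le2^{\delta ms/4}$ choices of $F$ and the list. The total failure probability is at most $2^{m+1-\delta ms/4}$, which is at most $2^{-\delta^2nm/5}$ for large $n$.
\end{proof}

The next lemma shows that every list becomes spread, after a projection, once we remove the vectors lying in one small subspace.

\begin{lemma}\label{lem:split}
Let $I\subseteq[m]$ and let $(\Delta_i)_{i\in I}$ be vectors in $\FF_2^{n-s}$. There are a subspace $V$ with $\dim V\le m/\Lambda$ and a linear map $\pi:\FF_2^{n-s}\to\FF_2^t$ vanishing on $V$ such that $(\pi(\Delta_i))_{i\in F}$ is spread, where $F=\{i\in I:\Delta_i\notin V\}$.
\end{lemma}

\begin{proof}
Let $V$ maximize $|\{i\in I:\Delta_i\in V\}|-\Lambda\dim V$. The maximum is nonnegative, so $\dim V\le m/\Lambda$. By maximality, a $j$-dimensional subspace of $\FF_2^{n-s}/V$ contains the image of $\Delta_i$ for at most $\Lambda j$ indices $i\in F$.

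Choose $\pi$ uniformly among the linear maps that vanish on $V$. Suppose a subspace of dimension $j\le t/4$ contains $\pi(\Delta_i)$ for more than $2\Lambda j$ indices $i\in F$. Then $2j+1$ of these $\Delta_i$ are linearly independent modulo $V$, and their images span at most $j$ dimensions. For a fixed choice of $2j+1$ vectors that are independent modulo $V$, the images are independent and uniform. To span at most $j$ dimensions, $j+1$ of the images must lie in the span of their predecessors, and this span has dimension at most $j$. That has probability at most $2^{2j+1}2^{-(t-j)(j+1)}$. Summing over $j$ and over at most $m^{2j+1}$ choices, the list fails to be spread with probability at most
\[
\sum_{j\ge0}\big(4m^2\,2^{-3t/4}\big)^{j+1}<1,
\]
because $m$ is polynomial in $n$ and $t=n^{\Omega(1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}

\paragraph{Fixing the seeds.}
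For each $W=(w_i)\in G$, use (a) to choose a set $I\subseteq[m]$ of size at least $(1-\delta)m$ such that the vectors $\eval_{d-1}(w_i)$ with $i\in I$ are linearly independent. Split $v$ according to the values of $W$ and $(u_i)_{i\notin I}$. This gives at most $2^{2\delta nm}$ pieces with disjoint supports. By the triangle inequality in $L^4$ and Cauchy--Schwarz, recombining them costs a factor of at most $2^{4\delta nm}$ in the fourth moment.

It thus suffices to prove the bound $2^{7\delta nm}\|v\|_2^4$ for one piece. We view the piece as a function $v(U)$ of $U=(u_i)_{i\in I}$. The rows outside $I$ contribute only an overall sign.

\paragraph{The constraints.}
Expand the fourth power. A quadruple $U^1,\dots,U^4$ survives the average over $f$ only if $\sum_{l=1}^4\sum_{i\in I}f(w_i,u_i^l)=0$ for every $f\in\calP$. First take $f=p(w)\xi(u)$, with $\deg p\le d-1$ and $\xi$ a linear form. By the choice of $I$, this forces $U^1+U^2+U^3+U^4=0$. So the quadruple has the form $U,U+\Delta,U+\Gamma,U+\Delta+\Gamma$. Next take $f=p(w)\xi(u)\zeta(u)$, with $\deg p\le d-2$ and $\xi,\zeta$ linear forms. This gives
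\begin{equation}\label{eq:bilinear}
\sum_{i\in I}\big[\xi(\Delta_i)\zeta(\Gamma_i)+\zeta(\Delta_i)\xi(\Gamma_i)\big]\eval_{d-2}(w_i)=0\qquad\text{for all }\xi,\zeta .
\end{equation}
The fourth moment is therefore at most
\begin{equation}\label{eq:sum}
\sum_{\Delta,\Gamma\text{ satisfying }\eqref{eq:bilinear}}\ \sum_U|v(U)\,v(U+\Delta)\,v(U+\Gamma)\,v(U+\Delta+\Gamma)| .
\end{equation}
For each $\Delta$, fix $V,\pi,F$ as in Lemma~\ref{lem:split}, and let $J=I\setminus F$. Subscripts $F$ and $J$ denote restriction to these rows.

\paragraph{There are few choices for $\Gamma_F$.}
In Eq.~\eqref{eq:bilinear}, let $\xi$ range over the coordinates of $\pi$, and let $\zeta$ vanish on $V$. The rows in $J$ then drop out. So $\Gamma_F$ lies in the space $N(\Delta)$ of solutions to
\[
\sum_{i\in F}\big[\zeta(\Gamma_i)\,\pi(\Delta_i)+\zeta(\Delta_i)\,\pi(\Gamma_i)\big]\otimes\eval_{d-2}(w_i)=0\qquad\text{for all }\zeta\in V^\perp .
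\]
The solutions with $\pi(\Gamma_i)=0$ for all $i\in F$ form a subspace of $N(\Delta)$ of codimension at most $tm\le\delta nm$. For such a solution, $(\zeta(\Gamma_i))_{i\in F}$ is a linear dependency among the vectors $\pi(\Delta_i)\otimes\eval_{d-2}(w_i)$. By (b), these dependencies form a space of dimension at most $2\delta m$. As $\zeta$ ranges over a basis of $V^\perp$, this accounts for at most $2\delta nm$ dimensions and determines every $\Gamma_i$ modulo $V$. At most $m\dim V\le\delta nm$ dimensions remain. Hence
\begin{equation}\label{eq:N}
|N(\Delta)|\le2^{4\delta nm}.
\end{equation}

\paragraph{Summing over $\Delta$.}
Call $(V,J,\Delta_J)$ the \emph{type} of $\Delta$. By Eq.~\eqref{eq:params}, there are at most $2^{nm/\Lambda}\le2^{\delta nm}$ choices of $V$, at most $2^m\le2^{\delta nm}$ choices of $J$, and at most $|V|^m\le2^{\delta nm}$ choices of $\Delta_J$. So there are at most $2^{3\delta nm}$ types.

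Fix a type, and let $h(U_F)=(\sum_{U_J}|v(U_F,U_J)|^2)^{1/2}$. Consider Eq.~\eqref{eq:sum} for one $\Delta$ of this type and one $\Gamma_F\in N(\Delta)$, and drop all constraints on $\Gamma_J$. Then $U_J$ and $U_J+\Gamma_J$ vary independently. Applying Cauchy--Schwarz to each of them, and then to $U_F$, bounds the sum over $U$ and $\Gamma_J$ by
\[
\sum_{U_F}h(U_F)\,h(U_F+\Delta_F)\,h(U_F+\Gamma_F)\,h(U_F+\Delta_F+\Gamma_F)\le\sum_{U_F}h(U_F)^2\,h(U_F+\Delta_F)^2 .
\]
The right-hand side does not depend on $\Gamma_F$, and its sum over all $\Delta_F$ is $\|v\|_2^4$. By Eq.~\eqref{eq:N}, each type contributes at most $2^{4\delta nm}\|v\|_2^4$. So Eq.~\eqref{eq:sum} is at most $2^{7\delta nm}\|v\|_2^4$. Together with Lemma~\ref{lem:good}, this proves Theorem~\ref{thm:moment}. \qed

\section{Applications}\label{sec:app}

\subsection{Measurements on few noiseless copies}

By~\cite{ABDY}, a measurement on $O(n^{d-1})$ noiseless copies reveals all of $f$, which is $\Omega(n)$ bits per copy. With fewer copies most of this information is inaccessible, an instance of the locking phenomenon of~\cite{DHLST}.

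\begin{corollary}\label{cor:locking}
Let $\delta$ and $m$ be as in Theorem~\ref{thm:moment}. For uniformly random $f$, the outcome of any measurement on $\ket{\psi_f}^{\otimes m}$ has mutual information at most $11\delta nm+6$ with $f$. Consequently, a nonadaptive learner that measures $o(n^{d-1})$ copies at a time needs $\omega(n^{d-1})$ copies in total.
\end{corollary}

\begin{proof}
Refine the measurement into elements $\mu_z\ket{v_z}\bra{v_z}$. Draw $z$ with probability $\mu_z2^{-nm}$, independently of $f$, and let $Y=2^{nm}|\langle v_z|\psi_f^{\otimes m}\rangle|^2$. Then $\EE Y=1$ and $Y\le2^{nm}$, and the mutual information is at most $\EE[Y\log Y]$.

Define $Y_1$ and $Y_2$ in the same way with $\Pi v_z$ and $(\id-\Pi)v_z$ in place of $v_z$. Then $Y\le4\max(Y_1,Y_2)$. Theorem~\ref{thm:moment} gives $\EE Y_1^2\le2^{11\delta nm}$ and $\EE Y_2\le2^{-\delta^2nm/5}$. The event $Y_2>Y_1$ contributes at most $4nm\,\EE Y_2\le1$. By Jensen's inequality for the measure with density $Y$, the complementary event contributes at most
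\[
\EE\big[Y\log(1+Y\mathbf 1_{Y_2\le Y_1})\big]\le\log(1+16\,\EE Y_1^2)\le11\delta nm+5 .
\]
For blocks of $o(n^{d-1})$ copies we may take $\delta=o(1)$. The outcomes of nonadaptive measurements are independent given $f$, so their total information is $o(n)$ bits per copy. Fano's inequality gives the last statement.
\end{proof}

The hypothesis $d\ge3$ is necessary here and in Theorem~\ref{thm:moment}, since for $d=2$ Bell sampling obtains $n-O(1)$ bits from two copies.

\subsection{IQP circuits and generalized phase states}

Consider an $\mathsf{IQP}$ circuit that contains each possible $\mathsf Z$, $\mathsf{CZ}$ and $\mathsf{CCZ}$ gate independently with probability $1/2$, between two layers of Hadamard gates. Its output is $\mathsf H^{\otimes n}\ket{\psi_f}$ for a uniformly random $f$ of degree at most $3$. Depolarizing noise commutes with single-qubit unitaries, so Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following.

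\begin{corollary}
Fix a sufficiently small noise rate $\eps>0$. With high probability, the gates of such a circuit can be identified from $O(n^2)$ locally depolarized output states using $O(n^3)$ qubits of memory. With $o(n^3)$ qubits, $2^{\Omega(\eps^6n)}$ output states are necessary.
\end{corollary}

The lower bound also covers the generalized phase states of~\cite{ABDY}, whose amplitudes are $2^{-n/2}e^{2\pi if(x)/q}$ for a degree-$d$ polynomial $f$ with coefficients in $\mathbb Z_q$.

\begin{corollary}
For every even $q$, the distance bound of Theorem~\ref{thm:lower} holds with the same constant for uniformly random generalized phase states of degree $d\ge3$.
\end{corollary}

\begin{proof}
Up to a constant term, a uniform polynomial over $\mathbb Z_q$ can be sampled as $f_0+(q/2)f$, where $f_0$ is uniform over $\mathbb Z_q$ and $f\in\calP$ is uniform and independent of $f_0$. Fix $f_0$. Each off-diagonal entry of $\ket{\psi_f}\bra{\psi_f}$ is then multiplied by a phase that does not depend on $f$. After averaging over $f$, the second-moment estimates in Lemmas~\ref{lem:low} and~\ref{lem:high} use only the moduli of the coefficients, so they still hold. The rest of the proof of Theorem~\ref{thm:lower} is unchanged.
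\end{proof}

\end{document}
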